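# HOW MANY MODELS DOES MODEL-BASED OPTIMIZATION NEED? NEAR-OPTIMAL RATES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Population model-based optimization rests on the premise that many probabilistic models handle a multi-modal objective better than one. We prove a quantitative form of this premise. Fix the dimension $n$, and consider objectives that fall at most like the $a$-th power of the distance from a maximizer and whose near-optimal sets have dimension at most $d$, where $0<d<n$. If exactly evaluated samples are drawn from $B$ adaptively chosen unimodal models, the minimax number of samples needed to find an $\varepsilon$-optimal solution is

$$\max\{\varepsilon^{-d/a},\ \varepsilon^{-n/a}B^{-(n-d)/d}\}$$

up to logarithmic factors. A method that uses one unimodal model per iteration, for polylogarithmically many iterations, therefore has the worst-case exponent of pure random search. In contrast, a version of the PMO-SMC algorithm of Chen and Zhou, with equal elite weights and suitably shrinking perturbations and model widths, attains the exponent $d/a$ in $O(\log(1/\varepsilon))$ iterations. Under additive normal evaluation noise, a version with their weights and a schedule tuned to $a$ attains the optimal exponent $2+d/a$.

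## 1 INTRODUCTION

This paper concerns the global maximization of a black-box function that may have a very large number of competing local optima. Model-based methods, such as the cross-entropy method (Rubinstein and Kroese 2004), model reference adaptive search (Hu et al. 2007), and gradient-based adaptive stochastic search (Zhou and Hu 2014), repeatedly draw a sample from a probabilistic model and refit the model. Hu et al. (2011) divide the sample among several models. Chen and Zhou (2013) go much further. Their algorithm, population model-based optimization with sequential Monte Carlo (PMO-SMC), keeps $N$ models, draws one candidate from each, and then resamples and perturbs the models. They motivate it by multi-modality, but their convergence theorems concern an infinite population and give neither a rate nor a comparison with a single model.

The related theory of particle methods with artificial parameter noise (Ionides et al. 2015, Gerber and Douc 2022, Chen et al. 2024) is also mainly about consistency of the infinite-population recursion. In particular, Chen et al. (2024) note that the growth in time of the constants in their finite-population bounds is unknown. Finite-population guarantees are available for search in trees (Aldous and Vazirani 1994) and for choosing among finitely many noisy alternatives (Celis et al. 2017).

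Sharp rates for multi-modal problems are known for a different class of algorithms, which maintain an explicit partition or covering of the solution space. See Munos (2011), Bartlett et al. (2019), and Bachoc et al. (2021) for exact evaluations, Kleinberg et al. (2008) and Bubeck et al. (2011) for noisy ones, and Feng et al. (2022) for batched sampling. Those algorithms keep track of each promising region separately. PMO-SMC does not, and resampling can eliminate any region by chance.

We make three contributions, all in fixed dimension:

1. For exact evaluations, we give a finite-population guarantee for an equal-weight version of PMO-SMC that holds for every bounded measurable objective with a maximizer. It yields the minimax rate, up to logarithms, with a schedule that does not depend on the objective.
2. For i.i.d. additive evaluation noise, we prove a corresponding guarantee with the weights of Chen and Zhou (2013), given the smoothness exponent. It is minimax up to logarithms for normal noise, although each candidate is evaluated only once.
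3. We bound the cost of every method that samples from $B$ unimodal models, whatever its update rule and memory. For exact evaluations the bound is tight, up to logarithms, for every $B$.

The unrestricted exponents $d/a$ and $2+d/a$ are the known ones. To our knowledge, their attainment by a resampling algorithm and the dependence on $B$ are new.

Section 2 defines the problem. Section 3 states and analyzes the algorithm, section 4 treats methods with fewer models, and section 5 concludes.

## 2 PROBLEM FORMULATION

Let $\mathscr X=[0,1]^n$, with maximum norm $|\cdot|$ and Lebesgue measure $\operatorname{vol}$. Let $H:\mathscr X\to\mathbb R$ be bounded and measurable, with maximum $H^*$ attained at $x^*$. Put $\Delta=H^*-H$, and call $x$ *$\varepsilon$-optimal* if $\Delta(x)\le\varepsilon$. An *exact* evaluation at $x$ returns $H(x)$. A *noisy* evaluation returns $H(x)+V$, with a fresh independent copy of a random variable $V$.

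For $a>0$, $0\le d<n$, and $K\ge1$, the class $\mathscr H(a,d,K)$ consists of the objectives satisfying

$$\Delta(x)\le K|x-x^*|^a\quad\text{for all }x\in\mathscr X, \tag{1}$$

$$\operatorname{vol}\{x:\Delta(x)\le r^a\}\le Kr^{n-d}\quad\text{for all }r>0. \tag{2}$$

Condition (2) says that the points competing with $x^*$ at resolution $r$ have the volume of $O(r^{-d})$ cubes of side $r$. Thus $d$ measures multi-modality, and $d/a$ is a volume version of the near-optimality dimension of Bubeck et al. (2011). A $C^2$ objective whose global maximizers are interior and nondegenerate belongs to $\mathscr H(2,0,K)$ for some $K$. Under (1), pure random search needs $O(\varepsilon^{-n/a})$ exact evaluations.

A model is *unimodal* if it is a mixture of uniform distributions on a nested family of compact convex sets, possibly of lower dimension. This includes point masses and all densities with convex superlevel sets, such as normal and Student distributions with arbitrary scale matrices and all log-concave distributions.

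A *$B$-model method with budget $Q$* works in at most $B$ steps. At step $b$ it chooses a unimodal model $f_b$ and a sample size $L_b$ as arbitrary randomized functions of all past data. It then evaluates $L_b$ independent samples from $f_b$, where $\sum_bL_b\le Q$. Samples outside $\mathscr X$ are discarded or projected onto its boundary. At the end the method returns any point.

A single-model method with $T$ iterations has $B=T$. A method with $M$ models per iteration has $B=MT$.

Throughout, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(1/\varepsilon)$. Unspecified constants $c,C>0$ may change from line to line. They depend only on $n,a,d,K$, the law of $V$, and the quantities $\rho,\varphi,\eta$ introduced below.

## 3 POPULATION MODEL-BASED OPTIMIZATION

### 3.1 Framework

The models are independent normal distributions with parameter $\theta=(\mu,\sigma)$. Fix a rational $\rho\in(0,1)$, a population size $N$ for which $m=\rho N$ is an integer, and a horizon $T$. Choose perturbation sizes $\delta_k>0$ such that

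$$s_k\triangleq\Big(\sum_{j\ge k}\delta_j^2\Big)^{1/2}\le1 .$$

**Algorithm 1** PMO-SMC

1. Initialization: Draw $\theta_1^1,\dots,\theta_1^N$ independently and uniformly from $\mathscr X\times[0,s_1]^n$. Set $y_0=-\infty$ and $k=1$.
2. Sampling: Draw one candidate $x_k^i$ from each model $\theta_k^i$, and let $z_k^i$ be its evaluation.
3. Observation: Let $\gamma_k$ be the $(m+1)$-th largest of $z_k^1,\dots,z_k^N$, breaking ties at random.
4. Updating: Assign weights by one of the following rules.
   - *Rule A (exact evaluations).* The $m$ best candidates have weight 1 and the others have weight 0.
   - *Rule B (noisy evaluations).* Set $y_k=\max\{y_{k-1},\gamma_k\}$. Candidate $i$ has weight $\varphi(z_k^i-y_k)$ if $z_k^i>y_k$, and weight 0 otherwise.
5. Resampling: Draw $N$ models independently, with probabilities proportional to the weights (uniformly if all weights vanish). Add to each an independent perturbation, uniform on $[-\delta_{k+1},\delta_{k+1}]^{2n}$, and clip its standard deviations to $[0,s_{k+1}]$. Call the results $\theta_{k+1}^i$.
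6. Stopping: Stop if $k=T$. Otherwise increase $k$ and return to step 2.

Means and candidates that leave $\mathscr X$ are reflected at its faces.

This differs from the implementation of Chen and Zhou (2013) in the cap on $\sigma$, the boundary convention, and the updating rule. Rule B is their rule with the minimum threshold increment set to zero. Rule A uses equal weights and does not force the threshold to increase.

### 3.2 Convergence Analysis

Set $\lambda=3\sqrt{\log(4nT)}$ and $r_k=\lambda s_k$. For exact evaluations, define

$$S(r)=\Big\{x\in\mathscr X: H(x)\ge\inf_{u\in\mathscr X,\,|u-x^*|\le r}H(u)\Big\},\qquad \kappa(r)=\frac{\operatorname{vol}S(r)}{r^n}.$$

The quantity $\kappa(r)$ is the effective number of modes at resolution $r$.

**Theorem 1** Let $\eta\in(0,1)$, $A=1600\cdot5^n/(\eta^2\rho^3)$, and $N\ge AT$. Run Algorithm 1 with exact evaluations, Rule A, and

$$s_k^n=\frac{AT}{N}\rho^k. \tag{3}$$

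For every bounded measurable $H$ with maximizer $x^*$ and every $t\le T$, some candidate of iteration $t$ lies within $r_t$ of $x^*$ with probability at least

$$1-\eta-\frac{3AT\lambda^n}{\eta N}\sum_{k=1}^t\kappa(r_k).$$

Schedule (3) has the geometric form $\delta_k=\delta\alpha^k$ used by Chen and Zhou (2013), with $\alpha=\rho^{1/n}$. In each iteration the volume of the perturbation shrinks by the fraction of candidates retained.

If $H$ is $L$-Lipschitz and $\varepsilon=Lr_t$, then summing a geometric series gives

$$\sum_{k\le t}\kappa(r_k)\le\int_{\mathscr X}\sum_{k\le t}r_k^{-n}\,\mathbb I\{\Delta(x)\le Lr_k\}\,dx\le CL^n\int_{\mathscr X}\frac{dx}{(\Delta(x)+\varepsilon)^n}.$$

This is the integral that governs the instance-wise cost of certified Lipschitz optimization (Bachoc et al. 2021). Algorithm 1 gives no certificate, but it does not need to know $L$.

For noisy evaluations we need two assumptions.

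**Assumption 1** $V$ has finite variance and a continuous, everywhere positive density.

**Assumption 2** $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing and Lipschitz, and is positive on $(0,\infty)$.

Assumption 1 covers normal noise, and the algorithm need not know the density. Assumption 2 covers $\varphi(u)=u$, the choice in the experiments of Chen and Zhou (2013). Write $Z(u)=\int_{\mathscr X}e^{-u\Delta(x)}dx$.

**Theorem 2** Suppose that (1) and Assumptions 1–2 hold, and let $\eta\in(0,1)$. Run Algorithm 1 with noisy evaluations, Rule B, and $s_k=\lambda^{-1}(k\log^2T)^{-1/a}$. There are constants $c,C$ such that, if $T\ge C$ and

$$N\ge C(\log T)^{1+n/2+2n/a}\sum_{k=1}^Tk^{n/a}Z(ck), \tag{4}$$

then with probability at least $1-\eta$,

$$\frac1{NT}\sum_{k=1}^T\sum_{i=1}^N\Delta(x_k^i)\le\frac{C\log T}{T}.$$

**Corollary 1** Let $H\in\mathscr H(a,d,K)$ and let $\varepsilon$ be sufficiently small. Each of the following holds with probability at least $0.9$.

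(a) In the setting of Theorem 1, the best candidate is $\varepsilon$-optimal for suitable $T=O(\log(1/\varepsilon))$ and $N=\tilde O(\varepsilon^{-d/a})$.

(b) In the setting of Theorem 2, a candidate chosen uniformly from the whole run is $\varepsilon$-optimal for suitable $T=\tilde O(\varepsilon^{-1})$ and $N=\tilde O(\varepsilon^{-1-d/a})$.

For $d=0$, part (a) gives global optimization with polylogarithmically many evaluations.

### 3.3 Proofs

We use the unnormalized particle measures of Feynman–Kac theory (Del Moral 2004), the order-statistic accounting of nested sampling (Skilling 2006), and a second-moment argument in the spirit of Aldous and Vazirani (1994). The main idea is that perturbation preserves the uniform distribution. No region can therefore gain expected density faster than a shrinking neighborhood of $x^*$ in which selection removes almost nothing. The schedules keep enough models in that neighborhood to survive resampling.

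Extend $H$ by reflection to the torus $(\mathbb R/2\mathbb Z)^n$. All displacements are symmetric in each coordinate, so Algorithm 1 is the folded image of the same algorithm on the torus, started uniformly. We work on the torus with its uniform probability measure. The ball $\mathbb B(r)$ of radius $r\le1$ around $x^*$ has measure $r^n$.

The *free chain* $(\theta_k,x_k)$ is one model with its successive candidates, evolving without selection. Each $x_k$ in this chain is uniform. Denote its transition kernels by $P_k$.

To break ties, attach an independent uniform variable to each evaluation and order the pairs lexicographically. Let $\mathscr F_k$ be the history through step 4 of iteration $k$. Given $\mathscr F_{k-1}$, the $N$ triples $(\theta_k^i,x_k^i,z_k^i)$ are i.i.d., and we call their law $\pi_k$. Let $\mathscr G_k$ be generated by $\mathscr F_{k-1}$ and $\gamma_k$, and put $p_k=\pi_k(z>\gamma_k)$.

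Normalize the weight function as follows. Under Rule A, let $w_k(z)=\mathbb I\{z>\gamma_k\}$. Under Rule B, let $\psi=\varphi$ on $(0,\infty)$ and $\psi=0$ elsewhere, and set

$$G(u)=\mathbb E\psi(u+V),\qquad w_k(z)=\frac{\psi(z-y_k)}{G(H^*-y_k)}.$$

With $w_k$ held fixed, let $F_k(x)$ be the mean weight of a fresh evaluation at $x$, and let $v_k$ be the supremum over $x$ of its second moment. Both are $\mathscr G_k$-measurable, and $0\le F_k\le1$. Define $R_0=1$ and

$$\nu_k(g)=R_{k-1}\frac{p_k}{m}\sum_{i=1}^Nw_k(z_k^i)\,g(\theta_k^i,x_k^i),\qquad R_k=\nu_k(1).$$

Step 5 gives $R_k\pi_{k+1}(g)=\nu_k(P_{k+1}g)$. If all weights vanish, both sides are zero.

**Lemma 1** For bounded measurable $g\ge0$,

$$\mathbb E[\nu_k(g)\mid\mathscr G_k]=R_{k-1}\pi_k(F_kg),\qquad \operatorname{Var}(\nu_k(g)\mid\mathscr G_k)\le\frac{v_k}{m}R_{k-1}^2\pi_k(g^2). \tag{5}$$

If $F_j\le f$ on events $E_j\in\mathscr G_j$, for a deterministic bounded function $f$, then

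$$\mathbb E\big[\mathbb I_{E_1\cap\dots\cap E_k}\,\nu_k(g)\big]\le\mathbb E\Big[g(\theta_k,x_k)\prod_{j\le k}f(x_j)\Big], \tag{6}$$

where the right side refers to the free chain. In particular,

$$\mathbb E[R_{k-1}\pi_k(g)]\le\mathbb E\,g(\theta_k,x_k). \tag{7}$$

*Proof.* Only the $m$ triples with $z>\gamma_k$ can have positive weight. Given $\mathscr G_k$, these triples, taken in random order, are i.i.d. with law $\pi_k(\cdot\mid z>\gamma_k)$. This gives the mean in (5). It also bounds the variance by $R_{k-1}^2p_k\pi_k(w_k^2g^2)/m$, which implies the stated bound.

By (5), the left side of (6) is at most $\mathbb E[\mathbb I_{E_1\cap\dots\cap E_{k-1}}R_{k-1}\pi_k(fg)]$. For $k=1$ this is the right side. For $k>1$, use $R_{k-1}\pi_k(fg)=\nu_{k-1}(P_k(fg))$ and induction. Applying (6) with $f=1$ to $P_kg$ at time $k-1$ gives (7), which is an equality for $k=1$. ∎

**Lemma 2** Fix $t\le T$ and nonnegative numbers $v,u_k,\beta_k$ with $\sum_{k\le t}\beta_k\le1/2$. Call iteration $k$ *regular* if

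$$R_{k-1}\le u_k,\qquad v_k\le v,\qquad F_k\ge1-\beta_k\ \text{ on }\mathbb B(r_k).$$

Outside an event of probability at most

$$\frac{64v}{m}\sum_{k=1}^tu_k\Big(\frac5{s_{k+1}}\Big)^n, \tag{8}$$

regularity of iterations $1,\dots,t$ implies that $R_t\ge\frac18(s_{t+1}/5)^n$ and that some $x_t^i$ lies in $\mathbb B(r_t)$.

*Proof.* Continue the free chain forever. Its means converge almost surely to a limit $\mu_\infty$. Since $\mu_1$ is uniform, $\mu_\infty$ is uniform and independent of all perturbations and sampling offsets. For $1\le k\le t$, define

$$g_k(\theta)=s_t^{-n}\,\mathbb P\big(\mu_\infty\in\mathbb B(s_t),\ x_j\in\mathbb B(r_j)\text{ for }k<j\le t\ \big|\ \theta_k=\theta\big),$$

and $h_k(\theta,x)=g_k(\theta)\mathbb I\{x\in\mathbb B(r_k)\}$. Then $P_kh_k=g_{k-1}\ge h_{k-1}$ for $k\ge2$, and $\mathbb Eh_k(\theta_k,x_k)\le1$.

Before reduction modulo 2, each coordinate of $x_k-\mu_\infty$ is sub-Gaussian with variance proxy $2s_k^2$. Its absolute value exceeds $2\sqrt{\log(4nT)}\,s_k$ with probability at most $1/(2nT)$. Since $2\sqrt{\log(4nT)}\,s_k+s_t\le r_k$, a union bound and independence from $\mu_\infty$ give

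$$M_0\triangleq\pi_1(h_1)\ge1/2.$$

The coordinates of $\mu_\infty-\mu_k$ are independent and log-concave, with standard deviation $s_{k+1}/\sqrt3$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5). Reducing a unimodal density modulo 2 raises its supremum by at most $1/2$. Hence

$$h_k\le s_t^{-n}\Big[2s_t\Big(\frac{\sqrt3}{s_{k+1}}+\frac12\Big)\Big]^n\le\Big(\frac5{s_{k+1}}\Big)^n. \tag{9}$$

Put $M_k=\nu_k(h_k)$ and $D_k=\mathbb I\{k\text{ is regular}\}\,(M_k-\mathbb E[M_k\mid\mathscr G_k])$. Regularity is $\mathscr G_k$-measurable, so the $D_k$ are martingale differences. By (5), (7), and (9),

$$\mathbb ED_k^2\le\frac{vu_k}{m}\Big(\frac5{s_{k+1}}\Big)^n\mathbb E[R_{k-1}\pi_k(h_k)]\le\frac{vu_k}{m}\Big(\frac5{s_{k+1}}\Big)^n.$$

At a regular iteration,

$$\mathbb E[M_k\mid\mathscr G_k]\ge(1-\beta_k)R_{k-1}\pi_k(h_k)\ge(1-\beta_k)M_{k-1}.$$

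Let $e_k=\prod_{k<j\le t}(1-\beta_j)\in[1/2,1]$. If iterations $1,\dots,t$ are regular, then

$$M_t\ge e_0M_0+\sum_{k\le t}e_kD_k\ge\frac14+\sum_{k\le t}e_kD_k.$$

By Chebyshev's inequality, the last sum is below $-1/8$ with probability at most (8). Otherwise $M_t\ge1/8$. Both conclusions then follow, because $h_t$ satisfies (9) and vanishes unless $x\in\mathbb B(r_t)$. ∎

*Proof of Theorem 1.* Put $\eta'=\eta/3$. Under Rule A, $R_k=p_1\cdots p_k$. The $p_j$ are independent, each distributed as the $(m+1)$-th smallest of $N$ uniform variables. Therefore

$$\mathbb Ep_j^{-1}=\frac1\rho,\qquad \mathbb Ep_j=\frac{m+1}{N+1}\le\rho\Big(1+\frac1m\Big).$$

Apply the maximal inequality to the martingales $\rho^k/R_k$ and $R_k/(\mathbb Ep_1)^k$. Since $T\le m$, with probability at least $1-2\eta'$,

$$\eta'\rho^k\le R_k\le e\rho^k/\eta'\quad\text{for all }k\le T. \tag{10}$$

Suppose that $F_k$ is not identically 1 on $\mathbb B(r_k)$. Then $\gamma_k$ is at least the infimum of $H$ on that ball, so every candidate above $\gamma_k$ lies in $S(r_k)$. Consequently $R_k\le R_{k-1}\pi_k(x\in S(r_k))$. By (7), the right side has mean at most $\operatorname{vol}S(r_k)$. By Markov's inequality, the probability that (10) holds and this occurs for some $k\le t$ is at most

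$$\sum_{k\le t}\frac{\operatorname{vol}S(r_k)}{\eta'\rho^k}=\frac{3AT\lambda^n}{\eta N}\sum_{k\le t}\kappa(r_k).$$

Outside these exceptional events, iterations $1,\dots,t$ are regular with $v=1$, $\beta_k=0$, and $u_k=e\rho^{k-1}/\eta'$. By (3), the bound (8) is at most $64e\,5^n/(\eta'\rho^3A)\le\eta'$. Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* Put $\eta'=\eta/5$. We exclude five events, each of probability at most $\eta'$.

*Step 1: the thresholds.* Choose $b_0>0$ with $\mathbb P(V>b_0)\le\rho/2$ and $\mathbb P(V<-b_0)\le(1-\rho)/2$. By (1), $0\le\Delta\le K$. Hoeffding's inequality, applied to the noise variables, shows that the events

$$E_k=\{H^*-K-b_0\le y_k\le H^*+b_0\},\qquad k\le T,$$

all hold except with probability $2Te^{-c_0N}$, for a constant $c_0>0$. Condition (1) also gives $k^{n/a}Z(ck)\ge e^{-cK}$. Thus (4) implies $N\ge T$ when $C$ is large, and the exceptional probability is at most $\eta'$.

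Let $f_V$ be the density of $V$. The function $G$ is positive and locally absolutely continuous, with

$$G'(u)=\int_{[0,\infty)}f_V(w-u)\,d\psi(w).$$

On compact sets, this derivative is bounded above and away from zero, by Assumptions 1–2. Since $F_k(x)=G(H(x)-y_k)/G(H^*-y_k)$, there are constants $c_1,c_2,v>0$ such that, on $E_k$,

$$e^{-c_2\Delta}\le F_k\le e^{-c_1\Delta},\qquad v_k\le v. \tag{11}$$

The bound on $v_k$ uses the finite variance of $V$. Take $\beta_k=c_2Kr_k^a=c_2K/(k\log^2T)$. These numbers sum to at most $1/2$ for large $T$.

*Step 2: an upper bound on $R_k$.* By (5), $\tilde R_k=R_k\mathbb I_{E_1\cap\dots\cap E_k}$ is a nonnegative supermartingale. By (6), Hölder's inequality, and the uniformity of the free candidates,

$$\mathbb E\tilde R_k\le\mathbb E\prod_{j\le k}e^{-c_1\Delta(x_j)}\le Z(c_1k).$$

Apply the maximal inequality starting from each power of two $j\le T$. With probability at least $1-\eta'$, for all such $j$,

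$$\sup_{k\ge j}\tilde R_k\le(1+\log_2T)\,Z(c_1j)/\eta'.$$

For $k\ge2$ there is a power of two in $[k/2,k-1]$. Hence, with $c=c_1/2$ and a suitable constant $C_1$,

$$R_{k-1}\le u_k\triangleq C_1(\log T)Z(ck).$$

This also holds for $k=1$, because $Z(c)\ge e^{-cK}$.

*Step 3: a lower bound on $R_T$.* All iterations are now regular. The bound (8) is at most a constant times

$$N^{-1}(\log T)^{1+n/2+2n/a}\sum_{k\le T}k^{n/a}Z(ck).$$

It is therefore at most $\eta'$ if the constant in (4) is large. Lemma 2 gives $\log(1/R_T)=O(\log T)$.

*Step 4: the average error.* By (5), $R_k/\prod_{j\le k}\pi_j(F_j)$ is a nonnegative martingale with mean 1. With probability at least $1-\eta'$, we thus have $\prod_{k\le T}\pi_k(F_k)\ge\eta'R_T$. By (11) and $\Delta\le K$, there is $c_3>0$ with $\pi_k(F_k)\le1-c_3\pi_k(\Delta)$. It follows that

$$\sum_{k\le T}\pi_k(\Delta)=O(\log T).$$

Finally, $e^u\le1+2u$ on $[0,1]$, so

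$$\exp\Big(\frac1K\sum_{j\le k}\Big[\sum_{i}\Delta(x_j^i)-2N\pi_j(\Delta)\Big]\Big)$$

is a supermartingale. With probability at least $1-\eta'$,

$$\sum_{k,i}\Delta(x_k^i)\le2N\sum_k\pi_k(\Delta)+K\log(1/\eta')=O(N\log T).\qquad∎$$

*Proof of Corollary 1.* Take $\eta=0.05$.

(a) Conditions (1) and (2) give $\kappa(u)\le Cu^{-d}$ for all $u>0$. For a small target radius $r$, let $T=\lceil n\log(1/r)/\log(1/\rho)\rceil$. Let $N$ be a large constant multiple of $T\lambda^nr^{-d}$ if $d>0$, or of $T^2\lambda^n$ if $d=0$. Since $d<n$, we have $r_T\le r<r_1$ for small $r$.

Let $t$ be the first index with $r_t\le r$, so that $r_t\ge\rho^{1/n}r$. Then $\sum_{k\le t}\kappa(r_k)$ is $O(r^{-d})$ if $d>0$, and $O(T)$ if $d=0$. By Theorem 1, with probability at least $0.9$, iteration $t$ contains a candidate within $r$ of $x^*$. Take $r=(\varepsilon/K)^{1/a}$.

(b) By (2),

$$Z(u)=\int_0^\infty e^{-w}\operatorname{vol}\{\Delta\le w/u\}\,dw\le Cu^{-(n-d)/a}.$$

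The sum in (4) is therefore $O(T^{1+d/a})$. Choose $T$ so that the bound of Theorem 2 is at most $\varepsilon/20$, and apply Markov's inequality to the randomly chosen candidate. ∎

## 4 COMPARISON WITH METHODS THAT USE FEWER MODELS

### 4.1 The Cost of Using $B$ Models

**Theorem 3** Let $0<d<n$ and $K\ge(3\cdot2^{n/d})^n$, and let $\varepsilon$ be sufficiently small. Suppose that a $B$-model method with budget $Q$ returns an $\varepsilon$-optimal point with probability at least $1/2$ for every $H\in\mathscr H(a,d,K)$. With exact evaluations,

$$Q\ge c\max\big\{\varepsilon^{-d/a},\ \varepsilon^{-n/a}B^{-(n-d)/d}\big\}. \tag{12}$$

With standard normal evaluation noise, the right side is multiplied by $\varepsilon^{-2}$. If products of one-dimensional unimodal models are also allowed, both bounds hold up to a power of $\log(1/\varepsilon)$.

**Theorem 4** Let $0<d<n$, let evaluations be exact, and let $\varepsilon$ be sufficiently small. For every $B\ge1$, some $B$-model method returns an $\varepsilon$-optimal point with probability at least $0.8$ for every $H\in\mathscr H(a,d,K)$, with a budget within a power of $\log(1/\varepsilon)$ of (12).

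For exact evaluations, these results give three comparisons on the classes of Theorem 3.

- *Equal numbers of iterations.* In $O(\log(1/\varepsilon))$ iterations, PMO-SMC needs $\tilde O(\varepsilon^{-d/a})$ evaluations. Any method with one unimodal model per iteration needs $\tilde\Omega(\varepsilon^{-n/a})$, as pure random search does.
- *Equal sample sizes.* With $\tilde O(\varepsilon^{-d/a})$ samples per iteration, such a method needs $\tilde\Omega(\varepsilon^{-d(n-d)/(na)})$ iterations. This is exponential in the number used by PMO-SMC.
- *Projection.* The second algorithm of Chen and Zhou (2013), PMO-PSMC, is implemented by drawing the entries of $(\mu,\sigma)$ from independent normal distributions. Its candidates are then i.i.d. with independent coordinates. Each coordinate is a scale mixture of normals with a common center, and hence unimodal. So the last part of Theorem 3 applies with $B=T$, and the two single-model bounds above hold for PMO-PSMC too.

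Theorem 3 does not penalize a method that changes its model after every evaluation. Such a method is an arbitrary sequential algorithm and has $B=Q$.

### 4.2 Proofs

Put $\zeta=d/n$ and $\tau=2^{-1/\zeta}<1/2$. Starting from $[0,1]$, repeatedly replace each interval by its two end subintervals of relative length $\tau$. Let $\mathscr P_1$ be the set of centers of the $2^J$ intervals at level $J\ge1$. Set

$$r=\tau^J/2,\qquad \mathscr P=\mathscr P_1^n,\qquad U_z=\{x:|x-z|<r\}\quad(z\in\mathscr P).$$

The cells $U_z$ are disjoint and lie in the interior of $\mathscr X$. Their number is $\#\mathscr P=(2r)^{-d}$.

The next lemma is a discrete form of the condition behind the affine dimension of Oberlin (2003).

**Lemma 3** If a compact convex set $W$ contains a translate of $D=[-r,r]^n$, then

$$\#(\mathscr P\cap W)\le C\big(\operatorname{vol}(W)/r^n\big)^\zeta.$$

*Proof.* An interval of length $\ell\ge2r$ contains at most $4(\ell/2r)^\zeta$ points of $\mathscr P_1$. This is immediate if $\ell>1$. Otherwise choose $i\le J$ with $\tau^{i+1}<\ell\le\tau^i$. The interval meets at most two level-$i$ intervals, so it contains at most $2^{J-i+1}\le4(\ell/2r)^\zeta$ points.

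By John's theorem (John 1948), $W$ lies in an ellipsoid of volume at most $n^n\operatorname{vol}(W)$. Write this ellipsoid as a translate of the image of the Euclidean unit ball under a lower triangular matrix with positive diagonal $\ell_1,\dots,\ell_n$. Once the first $j-1$ coordinates of a point of the ellipsoid are fixed, its $j$-th coordinate lies in an interval of length $2\ell_j$. The ellipsoid contains a translate of $D$, so $\ell_j\ge r$. Counting one coordinate at a time gives

$$\#(\mathscr P\cap W)\le\prod_{j=1}^n4(\ell_j/r)^\zeta\le C\big(\operatorname{vol}(W)/r^n\big)^\zeta.\qquad∎$$

The key consequence is that $L$ samples from one model visit only $O(L^{d/n})$ cells on average.

**Lemma 4** For every unimodal model $f$ and every real $L>0$,

$$\sum_{z\in\mathscr P}\min\{1,Lf(U_z)\}\le CL^\zeta. \tag{13}$$

For a product of one-dimensional unimodal models, the left side is at most $CJ^nL^\zeta$.

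*Proof.* First let $f$ be uniform on a compact convex set $W$. Take a maximal set of points $q_1,\dots,q_M\in W$ with pairwise distances greater than $2r$. The sets $\frac12\big((W\cap U_z)+q_i\big)$ are disjoint subsets of $W$, each of probability at least $2^{-n}f(U_z)$. Thus $f(U_z)\le2^n/M$. By maximality, $\operatorname{vol}(W+D)\le M(6r)^n$. Hence

$$f(U_z)\le\frac{(12r)^n}{\operatorname{vol}(W+D)}\,\mathbb I\{z\in W+D\}. \tag{14}$$

Now let $f$ be a mixture over nested sets $W_\omega$. For $u>0$, suppose that $\mathscr P_u^+=\{z\in\mathscr P:f(U_z)>u\}$ is nonempty. The index sets $\{\omega:z\in W_\omega+D\}$ are ordered by inclusion. Choose $z_0\in\mathscr P_u^+$ whose index set is smallest.

Averaging (14) shows that some $\omega$ in this index set has $\operatorname{vol}(W_\omega+D)\le(12r)^n/u$. By the choice of $z_0$, the set $W_\omega+D$ contains all of $\mathscr P_u^+$. Lemma 3 gives

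$$\#\mathscr P_u^+\le Cu^{-\zeta}. \tag{15}$$

The left side of (13) equals $\int_0^1\#\mathscr P^+_{u/L}\,du$, which is at most $CL^\zeta/(1-\zeta)$.

For a product model, apply (15) in dimension one to each marginal. Its $i$-th largest cell probability is at most $(C/i)^{1/\zeta}$, so the $\zeta$-th powers of its $2^J$ cell probabilities sum to $O(J)$. Now use $\min\{1,u\}\le u^\zeta$ and multiply over the coordinates. ∎

*Proof of Theorem 3.* Choose the largest $J$ with $r^a>\varepsilon$. Then $r\le\varepsilon^{1/a}/\tau$ and $J=O(\log(1/\varepsilon))$. Define

$$H_0(x)=-\operatorname{dist}(x,\mathscr P)^a,\qquad H_z(x)=\max\{H_0(x),\ r^a-2|x-z|^a\}\quad(z\in\mathscr P).$$

Since $H_0(x)\ge-|x-z|^a$, we have $H_z=H_0$ outside $U_z$ and $0\le H_z-H_0\le r^a$ everywhere. The unique maximizer of $H_z$ is $z$, with value $r^a$, and all its $\varepsilon$-optimal points lie in $U_z$.

We check that $H_z\in\mathscr H(a,d,K)$. Condition (1) holds with constant 2. For (2), consider the set $\{\Delta\le u^a\}$.

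- If $u<r$, it lies within distance $u$ of $z$, so its volume is at most $2^nu^{n-d}$.
- If $r\le u\le1$, it lies within distance $u$ of $\mathscr P$. Choose $i\le J$ with $\tau^{i+1}<u\le\tau^i$. In each coordinate the set is covered by $2^i$ intervals of length $3\tau^i$, so its volume is at most $(3/\tau)^nu^{n-d}$.
- If $u>1$, condition (2) is trivial.

Put $I=1$ for exact evaluations and $I=\lceil r^{-2a}/4\rceil$ for noisy ones. Let $N_z$ be the number of samples in $U_z$. Consider the event that $N_z\ge I$ or the returned point lies in $U_z$. Under $H_z$ it has probability at least $1/2$.

This event is determined by the run stopped just before the $I$-th evaluation in $U_z$ is revealed. The laws of the stopped run under $H_0$ and $H_z$ coincide in the exact case. In the noisy case, their Kullback–Leibler divergence is at most $(I-1)r^{2a}/2\le1/8$. By Pinsker's inequality, the event has probability at least $1/4$ under $H_0$. Summing over the disjoint cells gives

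$$\sum_{z\in\mathscr P}\mathbb P_0(N_z\ge I)\ge\tfrac14\#\mathscr P-1\ge cr^{-d}, \tag{16}$$

where $\mathbb P_0$ is the law of the run on $H_0$.

The left side of (16) is at most $Q/I$, so $Q\ge cIr^{-d}$. For the second bound, the function $u\mapsto\min\{1,u\}$ is subadditive and concave. Jensen's inequality, applied conditionally at each step, and Lemma 4 give

$$\sum_z\mathbb P_0(N_z\ge I)\le\mathbb E_0\sum_{b}\sum_z\min\Big\{1,\frac{L_bf_b(U_z)}{I}\Big\}\le C\,\mathbb E_0\sum_b\Big(\frac{L_b}{I}\Big)^\zeta\le CB^{1-\zeta}\Big(\frac QI\Big)^\zeta.$$

Together with (16), this yields $Q\ge cIr^{-n}B^{-(n-d)/d}$. Substituting $I$ and $r$ proves both stated bounds. For product models, the last display has an extra factor $J^n$. ∎

*Proof of Theorem 4.* Put $B'=\min\{B,\varepsilon^{-d/a}\}$ and

$$\bar r=\big(C_2\log^3(1/\varepsilon)/B'\big)^{1/d},$$

with $C_2$ a large constant. If $\bar r$ exceeds a fixed small constant, then $B'=O(\log^3(1/\varepsilon))$, and pure random search meets the claimed budget.

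Otherwise, run Algorithm 1 with target radius $\bar r$, as in the proof of Corollary 1(a). Each candidate counts as one model, since a single draw is a sample from a randomly chosen point mass. The choice of $C_2$ ensures $N(T+1)\le B'$. With probability at least $0.9$, one of the $N$ candidates of a predetermined iteration lies within $\bar r$ of $x^*$.

Around each of these $N$ candidates, take the uniform model on the cube of radius $\bar r$ intersected with $\mathscr X$. One of these boxes contains $x^*$. By (1), the $\varepsilon$-optimal points fill a fraction at least $\min\{1,(\varepsilon/K)^{1/a}/(2\bar r)\}^n$ of that box. Drawing $O(1+\bar r^n\varepsilon^{-n/a})$ samples from each box therefore finds such a point with conditional probability at least $0.9$. Return the best sample.

The method uses at most $B'$ models, and its budget is

$$O\big(B'+B'\bar r^n\varepsilon^{-n/a}\big)=\tilde O\big(\varepsilon^{-n/a}(B')^{-(n-d)/d}\big).$$

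By the definition of $B'$, this is (12) up to logarithmic factors. ∎

## 5 CONCLUSION

For exact evaluations in fixed dimension and $0<d<n$, we have determined, up to logarithms, how the minimax cost of optimization depends on the number of unimodal models. The cost falls like $B^{-(n-d)/d}$, from that of pure random search to the unrestricted optimum. Resampling and perturbation reach that optimum, for exact and for normally perturbed evaluations, without partitions or any explicit protection of separate modes.

The results have two main limitations. The constants in the upper bounds grow at least exponentially with $n$, so they do not account for the ten- and twenty-dimensional experiments of Chen and Zhou (2013). Also, for exact evaluations we analyzed Rule A only. Whether their monotone threshold and unequal weights admit the same guarantee in that setting is not settled here.

## REFERENCES

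Aldous, D., and U. Vazirani. 1994. "'Go with the Winners' Algorithms". In *Proceedings of the 35th Symposium on Foundations of Computer Science*.

Bachoc, F., T. Cesari, and S. Gerchinovitz. 2021. "Instance-Dependent Bounds for Zeroth-Order Lipschitz Optimization with Error Certificates". In *Advances in Neural Information Processing Systems* 34.

Bartlett, P. L., V. Gabillon, and M. Valko. 2019. "A Simple Parameter-Free and Adaptive Approach to Optimization under a Minimal Local Smoothness Assumption". In *Proceedings of Algorithmic Learning Theory*.

Bubeck, S., R. Munos, G. Stoltz, and C. Szepesvári. 2011. "X-Armed Bandits". *Journal of Machine Learning Research* 12:1655–1695.

Celis, L. E., P. M. Krafft, and N. K. Vishnoi. 2017. "A Distributed Learning Dynamics in Social Groups". In *Proceedings of the ACM Symposium on Principles of Distributed Computing*.

Chen, X., and E. Zhou. 2013. "Population Model-Based Optimization with Sequential Monte Carlo". In *Proceedings of the 2013 Winter Simulation Conference*.

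Chen, Y., M. Gerber, C. Andrieu, and R. Douc. 2024. "Self-Organizing State-Space Models with Artificial Dynamics". arXiv:2409.08928.

Del Moral, P. 2004. *Feynman–Kac Formulae*. New York: Springer.

Feng, Y., Z. Huang, and T. Wang. 2022. "Lipschitz Bandits with Batched Feedback". In *Advances in Neural Information Processing Systems* 35.

Gerber, M., and R. Douc. 2022. "A Global Stochastic Optimization Particle Filter Algorithm". *Biometrika* 109 (4). arXiv:2007.04803.

Hu, J., H. S. Chang, M. C. Fu, and S. I. Marcus. 2011. "Dynamic Sample Budget Allocation in Model-Based Optimization". *Journal of Global Optimization* 50:575–596.

Hu, J., M. C. Fu, and S. I. Marcus. 2007. "A Model Reference Adaptive Search Method for Global Optimization". *Operations Research* 55:549–568.

Ionides, E. L., D. Nguyen, Y. Atchadé, S. Stoev, and A. A. King. 2015. "Inference for Dynamic and Latent Variable Models via Iterated, Perturbed Bayes Maps". *Proceedings of the National Academy of Sciences* 112:719–724.

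John, F. 1948. "Extremum Problems with Inequalities as Subsidiary Conditions". In *Studies and Essays Presented to R. Courant*, 187–204. New York: Interscience.

Kleinberg, R., A. Slivkins, and E. Upfal. 2008. "Multi-Armed Bandits in Metric Spaces". In *Proceedings of the 40th ACM Symposium on Theory of Computing*.

Lovász, L., and S. Vempala. 2007. "The Geometry of Logconcave Functions and Sampling Algorithms". *Random Structures & Algorithms* 30:307–358.

Munos, R. 2011. "Optimistic Optimization of a Deterministic Function without the Knowledge of Its Smoothness". In *Advances in Neural Information Processing Systems* 24.

Oberlin, D. M. 2003. "Affine Dimension: Measuring the Vestiges of Curvature". *Michigan Mathematical Journal* 51:13–26.

Rubinstein, R. Y., and D. P. Kroese. 2004. *The Cross-Entropy Method*. New York: Springer.

Skilling, J. 2006. "Nested Sampling for General Bayesian Computation". *Bayesian Analysis* 1:833–859.

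Zhou, E., and J. Hu. 2014. "Gradient-Based Adaptive Stochastic Search for Non-Differentiable Optimization". *IEEE Transactions on Automatic Control* 59:1818–1832.
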